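# Lateral String Stability without V2V Communication: Order-Optimal Errors and Obstacle Clearance in the Arc-Length Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A follower in a platoon cannot see past its predecessor, and lateral errors accumulate when each vehicle steers along the path of the one ahead. Existing remedies transmit the desired path over vehicle-to-vehicle (V2V) links and assume that each vehicle can locate itself relative to it. This paper determines, up to a constant factor, what can be guaranteed with neither.

We use the linearized arc-length model, with disturbances and sensor errors that are arbitrary within known bounds. A follower knows its place in the string and the distance it has traveled. It measures the relative position of its predecessor and, while passing an unmapped obstacle of some minimum length, its offset from that obstacle. We construct a controller with bounded steering for which the lateral error of vehicle $i$, at distance $x$ from the nearest obstacle, is $O(\min\{i,1+x^2\})$. After an initial stretch of road, no controller achieves a smaller order, even with unlimited V2V communication and a map.

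Two consequences follow. One fixed clearance suffices to lead any number of vehicles past any such obstacle layout. Errors can be bounded everywhere if and only if the obstacle-free stretches have bounded length. The constants in this construction are very large. For vehicles that share a position frame, a second design avoids accumulation in exact planar geometry with small explicit constants.

## 1. Introduction

String stability asks whether errors stay under control as vehicles are added to a platoon (Swaroop and Hedrick, 1996). For longitudinal spacing, the limits of relative sensing are known for linear controllers (Seiler et al., 2004) and for a broad class of nonlinear ones (Farnam and Sarlette, 2018). The lateral problem arises from *sensor occlusion*. Only the leader sees an obstacle early enough to plan around it, so the followers must reproduce a path whose purpose they cannot see.

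Papadimitriou and Tomizuka (2004) identified the difficulty of doing this without communication. Liu et al. (2026) proved amplification under predecessor-only error feedback, and Somisetty and Darbha (2024) obtained bounded errors using leader information.

Our starting point is Li et al. (2026a), who compare vehicles at the same arc length of the desired path. They show that a feedback-feedforward law based on onboard sensing cannot attenuate errors, and they propose a learn-from-predecessor law that uses V2V. Li et al. (2026b) extend this to heterogeneous, perturbed vehicles. Kumar et al. (2026) show that linear predecessor following accumulates errors even when it does not amplify them. These results suggest that safe long platoons need communication, but three questions remain open:

- The negative results concern particular linear laws. Does onboard sensing itself force errors to accumulate?
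- The positive results let each vehicle measure its error from a transmitted path. What is possible without such lateral positioning?
- Collisions occur only where there are obstacles. Can errors be kept small there, even when they must grow elsewhere?

The last question is the hardest. After a featureless stretch of length $W$, dead reckoning leaves an error of order $W^2$. An occluded follower discovers this error only when it is beside the next obstacle. The information it needs is spread over the vehicles ahead, and it can observe only one of them.

The contributions are as follows.

1. A controller without V2V whose error at obstacles is bounded independently of the platoon length and the obstacle layout (Theorem 1). To our knowledge, this guarantee is new even when V2V is allowed.
2. A lower bound of the same order for each vehicle and location, valid for all controllers (Theorem 2).
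3. A necessary and sufficient condition for uniformly bounded lateral errors, which is the same with and without V2V (Corollary 3).
4. An explicit design in exact planar geometry for vehicles with a common position frame (Proposition 9).

Several ingredients are classical. Digital regeneration prevents noise from accumulating along a relay chain (Oliver et al., 1948). Control actions can carry messages (Witsenhausen, 1968; Raghunathan and Baillieul, 2009). Robots can localize through one another (Kurazume et al., 1994) or against features recorded on an earlier pass (Furgale and Barfoot, 2010). The main work here is to relay estimates of unbounded size, through arbitrarily many vehicles, using bounded steering, and early enough to be acted on.

Section 2 sets up the problem and Section 3 states the main results. Section 4 proves them. Section 5 gives the planar design and a numerical example, and Section 6 concludes.

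## 2. Formulation of the lateral control problem

This section describes the dynamics, the measurements and the admissible controllers.

### 2.1. Arc-length-based tracking error model

Consider $m$ vehicles, with vehicle 1 leading. Let $l$ be the arc length of the desired path, and let primes denote derivatives in $l$. When vehicle $i$ is at $l$, its predecessor is at $l+D$. Write $e_i(l)$ for the lateral error from the desired path.

Define $r$ by $r''=\kappa^{des}$ with zero initial data, where $\kappa^{des}$ is the desired curvature, and put $y_i=r+e_i$. To first order, $y_i''$ is the curvature driven by vehicle $i$. The bicycle model expresses this curvature through that vehicle's steering angle, lateral velocity and yaw rate. Solving for the steering angle, as in Li et al. (2026b), gives

$$y_i''=u_i+w_i. \tag{1}$$

Here $u_i$ is the commanded curvature, and $w_i$ collects disturbances and model errors. Followers do not know $r$.

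### 2.2. Onboard sensing

A follower measures the lateral coordinate of its predecessor relative to its own direction of travel:

$$z_i(l)=y_{i-1}(l+D)-y_i(l)-Dy_i'(l)+\nu_i(l),\qquad i\ge2. \tag{2}$$

The leader measures $z_1(l)=e_1(l)+\nu_1(l)$ and knows the desired curvature up to $l+D$.

Let $\Lambda$ be the closed set of arc lengths at which a fixed obstacle, or another roadside object, is sensed abeam. Let $o(l)$ be its lateral coordinate, an arbitrary function. On reaching $l$, a vehicle learns whether $l\in\Lambda$, and if so it measures

$$q_i(l)=y_i(l)-o(l)+\mu_i(l). \tag{3}$$

The *layout* $(\Lambda,o)$ is not known in advance. An absolute position sensor corresponds to $\Lambda=\mathbb R$. We write $x(l)=\operatorname{dist}(l,\Lambda)$.

**Assumption 1.** There are known positive constants $\kappa,\delta,\eta,L$, with $\delta D^2\le\eta$ and $L\le D/2$, such that:

- (a) $|r''|\le\kappa$, and $r=0$ for $l\le D$. Also, $y_i=u_i=w_i=0$ for $l<0$.
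- (b) $|w_i|\le\delta$, $|\nu_i|\le\eta$ and $|\mu_i|\le\eta$.
- (c) $\Lambda$ is a union of closed intervals of length at least $2L$. Since the initial state is known, we include $(-\infty,0]$ in $\Lambda$.

The inequality $\delta D^2\le\eta$ can always be met by enlarging $\eta$.

### 2.3. Information modes

In the **onboard mode**, $u_i(l)$ depends only on $i$, $l$ and what vehicle $i$ has observed up to $l$.

In the **V2V mode**, a central controller receives all measurements instantly. It also knows the desired path and the layout in advance.

In both modes, controllers are deterministic and causal, and the closed loop has a unique solution up to every time. No other structure is assumed.

## 3. Lateral string stability

### 3.1. Definition

Li et al. (2026a) require the $\mathcal L_2$ norm of the error to contract from each vehicle to the next. Persistent disturbances call instead for bounds that are uniform in the platoon length (Besselink and Johansson, 2017; Li et al., 2026b). We use peak errors, since these determine collisions.

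**Definition 1.** Fix a layout and a controller for each platoon size. Let $E_i(l)$ be the supremum of $|e_i(l)|$ over all $m\ge i$ and all desired paths, disturbances and sensor errors allowed by Assumption 1. The platoon is *peak lateral string stable* if $\sup_{i,l}E_i(l)<\infty$. Its *required clearance* is $\sup_{i,\,l\in\Lambda}E_i(l)$.

These quantities refer to the given bounds $\eta$ and $\delta$. They do not require the error to vanish when the actual noise does.

### 3.2. Main results

**Theorem 1.** There is an absolute constant $C$ with the following property. Under Assumption 1, one onboard controller guarantees, for every platoon size, every layout, and all $i$ and $l$,

$$|u_i(l)|\le\kappa+\frac{C\eta}{L^2},\qquad |e_i(l)|\le\frac{\kappa L^2}{8}+C\eta\,\min\Big\{i,\ 1+\frac{x(l)^2}{L^2}\Big\}. \tag{4}$$

**Theorem 2.** Under Assumption 1, consider any layout and any controller in either mode, with no limit on steering. For all $i$ and all $l\ge2\sqrt{\eta/\delta}$,

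$$E_i(l)\ \ge\ \min\Big\{\frac{i\eta}{2},\ \max\Big(\eta,\frac{\delta x(l)^2}{4}\Big)\Big\}\ \ge\ \frac{\delta L^2}{8}\min\Big\{i,\ 1+\frac{x(l)^2}{L^2}\Big\}. \tag{5}$$

The two error bounds differ by a factor of at most $(\kappa L^2+8C\eta)/(\delta L^2)$. This factor does not depend on the vehicle, the location or the layout.

**Corollary 3.** Let Assumption 1 hold, and suppose that the steering in (4) is available. In either mode:

- (a) A required clearance of at most $\kappa L^2/8+C\eta$ is achievable for all layouts at once.
- (b) Peak lateral string stability is achievable if and only if $\sup_l x(l)<\infty$.

*Proof.* Part (a) and the sufficiency in (b) follow from (4). Necessity follows from (5) as $i\to\infty$. ∎

Suppose that every obstacle is sensed when abeam, and that the desired path clears each one by more than the amount in (a). Then no vehicle hits an obstacle, however long the platoon. Table 1 summarizes the conclusions.

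*Table 1. Bounds achievable independently of platoon length, under the conditions of Corollary 3.*

| Objective | Onboard | V2V |
|---|---|---|
| Error at obstacles, any layout | ✓ | ✓ |
| Error everywhere, $x$ bounded | ✓ | ✓ |
| Error everywhere, $x$ unbounded | ✗ | ✗ |

## 4. Lateral string stability analysis

Subsection 4.1 shows how a follower reads digital data from its predecessor's path. Subsection 4.2 defines the estimates to be relayed, and Subsection 4.3 relays them at a bounded bit rate. Subsections 4.4 and 4.5 design the corrections and prove Theorem 1. Subsection 4.6 proves the lower bounds.

The construction uses an absolute constant $A\ge1$, which is fixed in Lemma 7 and does not depend on the following choices. Let $T_0>500A$ be a power of two, and put

$$T_j=4^jT_0,\qquad H=T_0^3,\qquad Q=(2A+97)\eta .$$

Let $l_k=kL$, and call $[l_k,l_{k+1})$ *cell* $k$. Call $k$ a *fix* if $l_{k-1},l_k\in\Lambda$, and let $F$ be the set of fixes. It contains all $k\le0$. By Assumption 1(c),

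$$\operatorname{dist}(l/L,F)\le 2+x(l)/L. \tag{6}$$

### 4.1. Reading the predecessor's path

Let $R(k)$ be the integer nearest to $r((k+\tfrac32)L)/Q$, and put $n(k)=R(k)-2R(k-1)+R(k-2)$. At $l=(k+\tau)L$ with $0\le\tau<1$, define the quadratic spline

$$\bar y(l)=Q\Big[\tfrac{(1-\tau)^2}{2}R(k-2)+\big(\tfrac12+\tau-\tau^2\big)R(k-1)+\tfrac{\tau^2}{2}R(k)\Big].$$

It is $C^1$, vanishes for $l\le0$, and has $\bar y''=Qn(k)/L^2$ on cell $k$. Under the three weights, the points at which $r$ is sampled have mean $l$ and variance $L^2/4$. Taylor's formula and the rounding bound therefore give

$$|\bar y-r|\le\frac{\kappa L^2}{8}+\frac Q2,\qquad |\bar y''|\le\kappa+\frac{2Q}{L^2}. \tag{7}$$

Fix a polynomial $\beta$ with $\beta=\beta'=0$ at $0$ and $1$, and with $\beta(1/3)=9$ and $\beta(2/3)=-9$. On cell $k\ge0$, vehicle $i$ commands

$$u_i=\frac{Qn(k)+\eta\,c_i(k)+\eta\,\sigma_i(k)\beta''(\tau)}{L^2}. \tag{8}$$

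The real number $c_i(k)$ is a *correction*. The integer $\sigma_i(k)\in\{0,\dots,4H-1\}$ is a *symbol*, which encodes two bits and a residue modulo $H$. Both are chosen at $l_k$.

Put $t=l/L=k+\tau$, and let dots denote derivatives in $t$. Integrating (1) gives

$$y_i=\bar y+\eta\,\sigma_i(k)\beta(\tau)+\eta\,\xi_i(t),\qquad |\ddot\xi_i-c_i(k)|\le\tfrac14, \tag{9}$$

where $\xi_i=0$ for $t\le0$. The symbols thus affect neither position nor slope at the points $l_k$. Set $\xi_0=0$ and $d_i(k)=\xi_i(k)-\xi_i(k-1)$.

**Lemma 4.** Let $i\ge2$, and suppose that vehicle $i-1$ uses (8) with $|c_{i-1}|\le A$. On reaching $l_k$, vehicle $i$ knows $n(k')$ and $\sigma_{i-1}(k')$ for all $0\le k'\le k+1$. It also knows integers $\Delta_i(k)$ and $g_i(k)$ with

$$|\Delta_i(k)-\xi_i(k)+\xi_{i-1}(k)|\le2,\qquad |g_i(k)-d_i(k)+d_{i-1}(k+1)|\le15. \tag{10}$$

At $l_k$, the leader knows $n(k)$ and an integer $\Delta_1(k)$ satisfying the first bound.

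*Proof.* On $[l_k-D,l_k]$, write $y_i$ as the sum of a known double integral of $u_i$, an affine function, and a remainder $V$ with $V(l_k)=V'(l_k)=0$. Then $|V|\le\eta/2$ and $D|V'|\le\eta$. By (2), the follower knows $y_{i-1}$ on $[l_k,l_k+D]$ up to an affine function and an error of $5\eta/2$. This window contains cells $k$ and $k+1$.

Let $k'$ be either cell. On it, the contribution of $w_{i-1}$ is within $\delta L^2/8$ of an affine function. Up to an error of $3\eta$, the observed function is therefore a quadratic plus $\eta\sigma_{i-1}(k')\beta$. Its third difference at spacing $L/3$ equals $54\eta\sigma_{i-1}(k')$ to within $24\eta$. This determines the symbol.

After the symbol term is subtracted, four times the second difference at spacing $L/2$ equals $Qn(k')+\eta c_{i-1}(k')$ to within $48\eta$. Since $(48+A)\eta<Q/2$, this determines $n(k')$.

Taylor's formula and $z_i(l_k-D)$ give $y_i(l_k)-y_{i-1}(l_k)$ to within $\eta+\delta D^2/2\le3\eta/2$. Dividing by $\eta$ and rounding gives $\Delta_i(k)$. Next,

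$$d_i(k)-d_{i-1}(k+1)=\big[d_i(k)-d_{i-1}(k)\big]-\big[\xi_{i-1}(k+1)-2\xi_{i-1}(k)+\xi_{i-1}(k-1)\big].$$

The first bracket is within $4$ of $\Delta_i(k)-\Delta_i(k-1)$. The second is known to within $10$ from the window seen at $l_{k-1}$ and the decoded values of $\bar y$. Rounding gives $g_i(k)$.

The leader computes $n(k)$ from the desired path, since $3L/2\le D$. It obtains $\Delta_1(k)$ by rounding $(z_1+r-\bar y)(l_k)/\eta$. ∎

For $k\le0$ we take $\Delta_i(k)=0$.

### 4.2. Estimates learned from the vehicles ahead

For $k\ge1$ with $l_k\in\Lambda$, let $I_i(k)$ be the integer nearest to $q_i(l_k)/\eta$, and put

$$J(k)=I_1(k)-\Delta_1(k),\qquad f_i(k)=I_i(k)-J(k).$$

Set $f_i(k)=0$ for $k\le0$. Each $I_i(k)$ is within $3/2$ of $\xi_i(k)+(\bar y-o)(l_k)/\eta$. The unknown obstacle position cancels, so

$$|f_i(k)-\xi_i(k)|\le5. \tag{11}$$

The leader puts $J(k)\bmod H$ in its symbol for cell $k$, and every follower copies it. Hence vehicle $i$ knows $f_i(k)\bmod H$ at $l_k$.

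Two further estimates are needed away from obstacles. The first refers to the leader:

$$p_i(k)=p_{i-1}(k)+\Delta_i(k),\qquad p_0=0. \tag{12}$$

The second refers to the next obstacle. It consists of a slope $s$, a position $a$ and a hop count $h$:

$$(s_i,a_i,h_i)(k)=\begin{cases}\big(\Delta_1(k)-\Delta_1(k-1),\ \Delta_1(k),\ 0\big), & i=1,\\[2pt] \big(f_i(k)-f_i(k-1),\ f_i(k),\ 0\big), & i\ge2,\ k\in F,\\[2pt] \big(s+g_i(k),\ a-s+\Delta_i(k),\ h+1\big), & \text{otherwise}.\end{cases} \tag{13}$$

In the last line, $(s,a,h)=(s_{i-1},a_{i-1},h_{i-1})(k+1)$. Information therefore moves one cell back along the road with each vehicle, and it reaches followers before they reach the obstacle.

**Lemma 5.** We have $|p_i(k)-\xi_i(k)|\le2i$. The count $h=h_i(k)$ is the smaller of $i-1$ and the distance from $k$ to the first fix at or after $k$, taken as infinite if there is none. Moreover,

$$|s_i(k)-d_i(k)|\le15(h+1),\qquad |a_i(k)-\xi_i(k)|\le8(h+1)^2 .$$

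*Proof.* The first two claims follow from (10), (12) and (13). For $h=0$, the last two errors are at most $10$ and $5$.

Each use of the third line of (13) adds at most $15$ to the slope error. Since $\xi_{i-1}(k)=\xi_{i-1}(k+1)-d_{i-1}(k+1)$, it adds at most $15(h+1)+2$ to the position error, where $h$ is the incoming count. The induction closes because $8(h+1)^2+15(h+1)+2\le8(h+2)^2$. ∎

### 4.3. Relaying the estimates with two bits per cell

The integers in (12) and (13) are unbounded. If each vehicle waited for a whole number before forwarding it, the information would arrive too late. We instead use bit-serial arithmetic, with a separate schedule for each scale $T_j$.

**Lemma 6.** Suppose that on reaching each $l_k$, every vehicle has the data of Lemma 4, and also $f_i(k)$ when $l_k\in\Lambda$. The two bits in each symbol can be chosen causally so that the following holds for every $T=T_j$ and every $k_0$. On reaching $l_{k_0+T}$, vehicle $i$ knows:

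- (a) $p_i(k_0)\bmod T^3$, if $T$ divides $k_0$;
- (b) $s_i(k_0)$ and $a_i(k_0)$ modulo $T^3$, and whether $h_i(k_0)\le10T$, if $T$ divides $k_0+i$.

*Proof.* For $k_0\le0$ all these integers are zero, so let $k_0\ge1$.

Give the first bit of vehicle $i$ in cell $k$ the slot number $k$, and give the second bit the slot number $k+i$. In each of the two streams, reserve for scale $T_j$ the slots congruent to $2^j$ modulo $2^{j+1}$. These sets are disjoint. Unused slots carry zero.

A *frame* is a block of $T_j$ consecutive slots starting at a multiple of $T_j$. It contains $2^{j-1}T_0$ slots reserved for $T_j$. Since $T_0\ge256$, this number is at least $9\log_2T_j+1$. A frame can thus carry three residues modulo $T_j^3$ and one flag.

In the first stream, the frame starting in cell $k_0$ carries $p_i(k_0)$. In the second, it carries $s_i(k_0)$, $a_i(k_0)$ and $h_i(k_0)$ in that order, followed by a flag stating whether $h_i(k_0)\le10T$. Each residue is written with its least significant bit first.

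The predecessor's frame with the same slot numbers starts in cell $k_0$ in the first stream and in cell $k_0+1$ in the second. It therefore carries exactly the inputs of (12) or (13). By Lemma 4, vehicle $i$ has read any given slot of its predecessor by the time it must write its own slot with that number.

Its own terms in (12) and (13) are known at $l_{k_0}$. The lowest $b$ bits of a sum or difference depend only on the lowest $b$ bits of the operands. Every output bit can therefore be computed when it is due.

In the first two cases of (13), the flag is true. In the third, it is true exactly when the incoming flag is true and the incoming count is below $10T$. A true incoming flag means that the count is determined by its residue, which has already been read.

By $l_{k_0+T}$ the vehicle has written the whole frame, so it knows the contents. ∎

### 4.4. Design of the corrections

Define the 1-Lipschitz function

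$$X_i(t)=\min\{\sqrt i,\ \operatorname{dist}(t,F)\}.$$

Given an integer $k\ge0$ and a scale $T=T_j$, let $k_0$ be the largest integer such that $k_0\le k-T$ and $T$ divides $k_0+i$. Call $T$ *available* at $k$ if at least one of the following holds:

- (I) $\sqrt i\le10T$;
- (II) $h_i(k_0)\le10T$;
- (III) $[k-10T,k]$ contains a fix.

The vehicle can test these conditions by Lemma 6, and (I) holds for large $T$. We claim that

$$X_i(k)\le8T\quad\Longrightarrow\quad T\text{ is available}\quad\Longrightarrow\quad X_i(k)\le10T. \tag{14}$$

Note that $k-2T<k_0\le k-T$. For the first implication, the only case not covered by (I) or (III) is a fix in $(k,k+8T]$, and this gives (II). For the second, (II) implies either $i\le10T+1$, which gives (I), or a fix within $9T$ of $k$. Conditions (I) and (III) give the bound directly.

At an available scale, the vehicle estimates its state from the following integers.

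- Under (I), it uses $p_i$ at the two largest multiples of $T$ not exceeding $k-T$.
- Under (II), it uses $a_i(k_0)$ and $s_i(k_0)$.
- Under (III), it uses $f_i$ at the fix and at the preceding index.

Suppose for now that these integers are known in full, and not only as residues. By Lemma 5 and (11), each case gives $\xi_i$ at a point of $[k-10T,k]$ to within $1000T^2$. It also gives, to within $400T$, the mean slope over an interval of length at most $T$ ending at that point. The vehicle knows its own past corrections, so integrating (9) yields estimates $\hat\xi$ and $\hat v$ with

$$|\hat\xi-\xi_i(k)|\le A_0T^2,\qquad |\hat v-\dot\xi_i(k)|\le A_0T,\qquad A_0=6000. \tag{15}$$

The vehicle proceeds in *stages*, the first starting at $k=0$. At the start of a stage it selects the smallest available scale $T$. The stage lasts $T$ cells, with

$$c_i=\begin{cases}-4\hat\xi/T^2-3\hat v/T & \text{on the first }T/2\text{ cells},\\[2pt] \phantom{-}4\hat\xi/T^2+\hat v/T & \text{on the last }T/2\text{ cells}.\end{cases} \tag{16}$$

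Direct integration shows that (16) takes an undisturbed double integrator from $(\hat\xi,\hat v)$ to $(0,0)$.

**Lemma 7.** There is an absolute constant $A$, independent of $T_0$, with the following property. If (15) holds at the start of a stage and of all earlier stages, then throughout that stage

$$|c_i|\le A,\qquad |\xi_i(t)|\le A\max\{T_0,X_i(t)\}^2. \tag{17}$$

*Proof.* Consider a stage of length $T$ starting at $k$. If $T>T_0$, then $T/4$ is unavailable, so $X_i(k)>2T$ by (14). Hence $X_i>T$ on $[k,k+T]$. In all cases, therefore, $T\le\max\{T_0,X_i(t)\}$ on the stage. By (14), the next stage has length at least $T/10$.

Since (16) cancels the estimated state, only the estimation error and the disturbance remain at the end of the stage. With $A_1=2A_0+1$,

$$|\xi_i(k+T)|\le A_1T^2,\qquad |\dot\xi_i(k+T)|\le A_1T.$$

It follows that every stage of length $T$ starts with $|\xi_i|\le100A_1T^2$ and $|\dot\xi_i|\le100A_1T$. This includes the first stage, which starts from zero. Equations (15) and (16) then give $|c_i|\le707A_1=:A$. Finally, on the stage,

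$$|\xi_i|\le200A_1T^2+\tfrac12\big(A+\tfrac14\big)T^2\le AT^2.\qquad∎$$

### 4.5. Proof of Theorem 1

It remains to recover the integers from their residues. Each vehicle takes the representative of least absolute value. We show that this is always correct, by induction on $i$ and, for fixed $i$, on $k$.

The vehicles ahead of $i$ are unaffected by it. By induction, they write correct symbols and satisfy $|c|\le A$, so Lemma 4 applies to vehicle $i$. Suppose that all its computations before $l_k$ were correct. Then Lemma 7 gives (17) for $t\le k$.

If $l_k\in\Lambda$, then $X_i(k)\le2$ by (6). Thus $|f_i(k)|\le AT_0^2+5<H/2$, and $f_i(k)$ is recovered. The vehicle can then write the bits prescribed in Lemma 6.

Suppose that a stage of length $T$ starts at $k$. Under (III), the required integers have already been recovered. Under (I) or (II), they estimate values of $\xi_i$, or a difference of two such values, at points where $X_i\le11T$. By (17) and Lemma 5, their absolute values are at most $250AT^2<T^3/2$. They too are recovered, so (15) holds and the induction is complete.

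The steering bound in (4) follows from (7), (8), (17) and $\sigma_i<4H$. For the error, (6), (7), (9) and (17) give

$$|e_i(l)|\le\frac{\kappa L^2}{8}+\frac Q2+4H\eta\max_{[0,1]}|\beta|+A\eta\Big(T_0^2+\min\big\{i,(2+x(l)/L)^2\big\}\Big).$$

Since $A$, $T_0$, $H$ and $Q/\eta$ are absolute constants, this proves (4). ∎

**Remark 1.** The resulting $C$ is far too large for implementation. Theorem 1 settles which guarantees are possible and how they scale, but it does not supply a practical tuning.

### 4.6. Limitations of all controllers

*Proof of Theorem 2.* Fix $i$ and $l_*\ge2\sqrt{\eta/\delta}$, and let $b=\max\{x(l_*),2\sqrt{\eta/\delta}\}$. Note that $b\le l_*$.

Take the $C^1$ bump supported on $[l_*-b,l_*+b]$ whose second derivative is $-\delta$ on the middle half and $+\delta$ on the outer quarters. Its height is $\delta b^2/4$. Scale it down to a function $\psi$ of height

$$B=\min\{i\eta/2,\ \delta b^2/4\}.$$

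Either $\psi$ vanishes on $\Lambda$ or $B\le\eta$, so $|\psi|\le\eta$ on $\Lambda$. Put $\zeta_j=\psi\min\{j,i\}/i$. Then $|\zeta_j''|\le\delta$ and $|\zeta_1|\le\eta/2$. For $j\ge2$,

$$|\zeta_{j-1}(l+D)-\zeta_j(l)-D\zeta_j'(l)|\le\frac Bi+\frac{\delta D^2}{2}\le\eta .$$

Let $y_j^0$ be the paths driven with no disturbances or sensor errors. With the same commands and $w_j=\pm\zeta_j''$, the paths become $y_j^0\pm\zeta_j$. The bounds above allow sensor errors that leave every measurement unchanged, so these paths also solve the closed loop.

The two values of $e_i(l_*)$ differ by $2B$, and hence $E_i(l_*)\ge B$. This is the first inequality in (5). The second follows from $\delta L^2\le\eta/4$. ∎

Without V2V, steering of order $\eta/D^2$ is also necessary, even when an absolute position sensor is present.

**Proposition 8.** Under Assumption 1, suppose that an onboard controller satisfies $|u_i|\le K$, where $0<KD^2<2\eta$. Then the platoon is not peak lateral string stable for any layout.

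*Proof.* Let $D_*=\sqrt{2\eta/K}>D$ and $\lambda_i=(i-1)(D_*-D)$. Take $w_i=0$ and the two desired paths $r^\pm=\pm\kappa(l-D)_+^2/2$. We choose sensor errors so that $y_i^+=y_i^-$ on $l\le\lambda_i$. This holds for $i=1$.

If it holds for $i-1$, then $|y_{i-1}^+-y_{i-1}^-|\le KD_*^2=2\eta$ up to $\lambda_{i-1}+D_*=\lambda_i+D$. For $l\le\lambda_i$, admissible errors $\nu_i^\pm$ can therefore show vehicle $i$ the mean of these two paths in both scenarios. It then drives the same path up to $\lambda_i$.

Consequently $E_i(\lambda_i)\ge\kappa(\lambda_i-D)_+^2/2$, which is unbounded in $i$. ∎

## 5. Explicit planar design and numerical example

The onboard mode of Li et al. (2026a) records the predecessor's path in a global frame. With such a frame, a much simpler rule prevents accumulation. It needs no linearization, vehicle index or shared arc-length coordinate. It combines pure pursuit (Coulter, 1992) with a chain code (Freeman, 1961).

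### 5.1. Quantized pursuit

In this section, $r:[0,\infty)\to\mathbb R^2$ is the desired path, with unit speed and absolute curvature at most $\kappa$. Each vehicle builds a reference path from a *record* and tracks it with any controller.

The leader's record is $r$. A follower's record is a continuous curve that stays within $\eta$ of its predecessor's reference path, under some unknown continuous order-preserving matching of points. Thus $\eta$ covers the predecessor's tracking error together with the follower's sensing and localization errors.

All vehicles know $P_0=r(0)$, a length $L$, and an angle $\alpha=\pi/M$, where $M$ is an integer. Each applies the following rule.

1. Let $Z_k$ be the first point of the record after $Z_{k-1}$ at distance $L$ from $P_k$. The first search begins at the start of the record.
2. Round the bearing of $Z_k-P_k$ to a multiple of $2\alpha$. Place $P_{k+1}$ at distance $L$ from $P_k$ along that bearing.
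3. As the reference, take the polygon $P_0P_1\cdots$ with each corner replaced by the circular arc tangent at the two adjacent edge midpoints.

**Proposition 9.** Suppose that $\kappa L/3+3\eta/L\le\alpha\le1/50$. Then all vehicles compute the same reference path. It lies within Fréchet distance $1.51\alpha L+0.27\kappa L^2$ of $r$, and its absolute curvature is at most $1.05\kappa+4.03\alpha/L$. A follower needs its record at most $1.51L$ ahead, measured along this reference.

*Proof.* See Appendix A. ∎

### 5.2. Numerical example

The following figures are evaluations of Proposition 9, not simulation results. Take $\kappa=10^{-3}\,\mathrm{m}^{-1}$, $\eta=5$ cm, $L=12$ m and bearings in steps of $2^\circ$.

The common reference lies within $0.36$ m of the desired path and requires $18.2$ m of look-ahead. Its curvature is below $0.007\,\mathrm{m}^{-1}$, which corresponds to $0.7\,\mathrm{m/s^2}$ at $10$ m/s. These bounds hold for any number of vehicles. If each follower instead copied its record exactly, the same errors could displace the reference of vehicle 21 by $1$ m.

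## 6. Conclusion

In the linearized arc-length model with bounded errors, the optimal lateral error of vehicle $i$ at distance $x$ from the nearest sensed obstacle has order $\min\{i,1+x^2\}$, after an initial stretch. Given enough steering authority, onboard sensing attains this order, and V2V communication can improve only the constant. Whether errors can be bounded everywhere depends on the spacing of fixed objects along the road. Errors at those objects can be bounded whatever the spacing.

The general construction assumes a constant gap, exact knowledge of distance traveled, obstacles of a minimum length, and sensor accuracy that does not degrade with lateral offset. Relaxing these assumptions and obtaining practical constants without a common frame remain open.

## Appendix A. Proof of Proposition 9

The hypothesis gives $\kappa L\le0.06$ and $\eta\le L/150$.

*The leader.* Suppose that the search for $Z_k$ starts at $r(s_k)$, with $|P_k-r(s_k)|\le\alpha L$. This holds for $k=0$. An arc of $r$ of length $t\le1.03L$ advances at least $t\cos\kappa t\ge0.998t$ along its tangent at either end. Since $0.998\cdot1.03>1+\alpha$, we have $Z_k=r(s_{k+1})$ with $s_{k+1}-s_k\le1.03L$. Rounding gives $|P_{k+1}-Z_k|\le\alpha L$, so the induction continues.

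Each polygon edge makes an angle of at most $\arcsin2\alpha\le2.01\alpha$ with the corresponding chord of $r$. That chord makes an angle of at most $(\kappa t^2/2)/(0.998t)\le0.52\kappa L$ with the tangent at either end. Every turning angle of the polygon is therefore at most

$$\phi=1.04\kappa L+4.02\alpha\le0.143 .$$

The corner arcs have curvature at most $2\tan(\phi/2)/L\le1.002\phi/L$, which gives the curvature bound.

In Fréchet distance, $r$ is within $\kappa(1.03L)^2/8$ of its chords, and the chords are within $\alpha L$ of the edges. The polygon is within $(L/2)\tan(\phi/4)$ of its rounded version. These three terms sum to at most $1.51\alpha L+0.27\kappa L^2$.

*The followers.* Suppose that the predecessor's reference is the leader's reference $\gamma$. Suppose also that the follower has recovered $P_k$, and that its search starts at a point matched to the corner arc at $P_k$. For $k=0$, use the initial half-edge in place of this arc. This piece lies within $L/2$ of $P_k$, so the record cannot reach distance $L$ on it.

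Use coordinates centered at $P_k$, with the first axis pointing to $P_{k+1}$. The next arc starts at $(L/2,0)$, is tangent to this axis, and has length at least $L\cos(\phi/2)>0.51L$. After length $0.51L$ along it, the first coordinate exceeds $1.008L>L+\eta$. Hence $Z_k$ is matched to a point in this portion of the arc.

The first coordinate of $Z_k$ is positive. Its second coordinate has absolute value at most

$$\frac{1.002\phi}{2L}(0.51L)^2+\eta\ \le\ 0.137\kappa L^2+0.527\alpha L+\eta\ \le\ 0.94\,\alpha L .$$

The bearing error is at most $\arcsin(0.94\alpha)<\alpha$, so rounding recovers $P_{k+1}$ exactly. The next search starts on the arc at $P_{k+1}$, as required. Induction on $k$, and then on the vehicle index, shows that every reference equals $\gamma$.

Finally, the arc at $P_k$ has length at most $L$, and it is determined once $Z_k$ is found. A look-ahead of $1.51L$ therefore suffices. ∎
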